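# Phase Lock, Frequency Lock, and Loss of Lock in Unwrap of a Thin-Plate Phase From Noisy Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The absolute phase is modeled as a Gaussian thin-plate surface with second differences of size $L$ on a periodic $N\times N$ grid, $N$ a power of two. It is observed modulo $2\pi$ in independent symmetric phase noise of coherence $\rho>0$. We prove that the mean squared error of the best estimate has three regimes. It stays bounded if $\rho\ge C_0L$. It is of order $\log N$ if $L^2<8\pi$ and the noise density is within a relative distance $c_0L$ of the uniform one. For the usual noise models, this locates the first transition up to a constant factor. If $L^2>8\pi$ and the noise is close enough to uniform, the error is of order $N^2$ and nearly equals the error made by ignoring the data. The bound $O(\log N)$ holds for every $L^2<8\pi$, however strong the noise, so the constant $8\pi$ is exact. This bound is attained by a polynomial-time estimator which knows $L$ and $\rho$ and unwraps local estimates of the frequency.**

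***Index Terms*—Instantaneous frequency, local polynomial approximation (LPA), minimum mean squared error, phase unwrapping, thin-plate prior, threshold effect.**

## I. Introduction

Radar interferometry, magnetic resonance imaging, and optical metrology all recover a surface from a phase measured modulo $2\pi$ [2]. The observations have the form

$$z(x)=W(\Phi(x)+\xi(x)), \tag{1}$$

where $\Phi$ is the absolute phase, $\xi$ is the noise, and $W$ reduces its argument to $[-\pi,\pi)$. Without noise, and with neighboring values differing by less than $\pi$, summing the wrapped differences restores $\Phi$ up to a constant [3]. With noise, some wrapped differences are wrong, and the summation carries their errors across the image.

The basic question is whether such errors must accumulate when the image grows while the resolution, the smoothness, and the noise stay fixed. We first review what is known.

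### A. Local Fit and Global Criteria

Minimum cost flow methods correct the wrapped differences by multiples of $2\pi$ [5]. The $Z\pi M$ algorithm fits the phase under a penalty on its first differences [4]. The *PhaseLa* algorithm of Katkovnik, Astola, and Egiazarian [1] fits a plane in a window of adaptive size and tracks both the phase and its gradient, the *frequency*. Its accuracy analysis assumes bounded second derivatives and small estimation errors. It leaves open when tracking is possible at all, and whether the phase and the frequency are lost together.

Unwrapping guarantees for Hölder functions are proved in [6], [7]. The rates in [7] concern one fixed function sampled more and more densely, so that eventually all local estimates are accurate at once.

### B. Random Phase Without Noise

Garban and Sepúlveda [8] consider the Gaussian prior given by first differences. They prove bounded error at small roughness and logarithmic error at large roughness, with a gap between the two thresholds. Aru and Junnila [9] recover the gradient of a continuum log-correlated field from its renormalized complex exponential.

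### C. Integer-Valued Surfaces

Fröhlich and Spencer [10] proved that the integer-valued version of the first-difference model is rough at high temperature. Cipriani, Dan, and Hazra [11] recently proved the analogous result for the thin-plate energy. Combined with the inequality of [12], their theorem yields an error of order $N^2$ for sufficiently large $L$, under zero boundary conditions. It gives no explicit threshold and no intermediate regime.

Two successive transitions were predicted for the integer-valued thin plate in the theory of melting [13]. Transitions in the inference of free fields are studied by nonrigorous renormalization in [14].

## II. Proposed Approach

We replace the bound on second derivatives used in [1] by its Gaussian counterpart and study the best of all estimators.

Let $X=(\mathbb Z/N\mathbb Z)^2$, where $N\ge 8$ is a power of two. Put $\partial_ju(x)=u(x+e_j)-u(x)$, $\nabla u=(\partial_ju)_j$, and $\nabla^2u=(\partial_i\partial_ju)_{i,j}$. The operator $-\Delta=\sum_j\partial_j^*\partial_j$ has the eigenvalues

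$$\lambda(k)=4\sin^2(k_1/2)+4\sin^2(k_2/2),\qquad k\in(2\pi/N)\mathbb Z^2\cap[-\pi,\pi)^2 .$$

Norms and inner products are those of $\ell^2(X)$, so that $\|\nabla^2u\|=\|\Delta u\|$.

The surface $\varphi$ has zero spatial mean and a density proportional to

$$\exp\left(-\|\nabla^2\varphi\|^2/(2L^2)\right). \tag{2}$$

In (1), $\Phi=\varphi+U$, with an offset $U$ uniform on $[-\pi,\pi)$. The variables $\xi(x)$ are identically distributed and symmetric. The surface, the offset, and all $\xi(x)$ are independent. We describe the noise by

$$\rho=E\cos\xi,\qquad \nu=\sup_\theta|2\pi p_\xi(\theta)-1|,$$

where $p_\xi$ is the density of $W(\xi)$, and $\nu=\infty$ if there is none. We always assume $\rho>0$.

This covers Gaussian phase noise, cos/sin observations with additive white Gaussian noise, and the InSAR model simulated in [1]. In all three cases $2\pi p_\xi(\theta)=1+2\rho\cos\theta+O(\rho^2)$, so $\nu\asymp\rho$ for strong noise.

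The optimal error and the error made without data are

$$\mathcal R_N=\inf_{\hat\varphi}N^{-2}E\|\hat\varphi(z)-\varphi\|^2,\qquad \mathcal R_N^0=N^{-2}E\|\varphi\|^2\asymp L^2N^2 .$$

**Theorem (Three Regimes):** There are absolute constants $c_0,C_0>0$ such that the following holds.

1. *Phase lock.* If $\rho\ge C_0L$, then $\sup_N\mathcal R_N<\infty$.
2. *Frequency lock.* If $L^2<8\pi$, then $\mathcal R_N\le C(L,\rho)\log N$. If also $\nu\le c_0L$, then $\mathcal R_N\ge c_0\log N$ for all large $N$.
3. *Loss of lock.* If $L^2>8\pi$ and $\varepsilon>0$, there is $\nu_0(L,\varepsilon)>0$ such that $\nu\le\nu_0$ implies $\mathcal R_N\ge(1-\varepsilon)\mathcal R_N^0$ for all $N$.

Section III constructs the estimator for the second regime. Section IV states three propositions which imply the theorem, and Section V discusses its scope. The proofs are in the Appendix.

## III. Frequency Unwrap Algorithm

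Fix $j\in\{1,2\}$. Put $g=\partial_j\varphi$ and

$$Y(x)=\rho^{-2}e^{i\partial_jz(x)},\qquad V(x-x')=\operatorname{Var}(g(x)-g(x')).$$

An *$r$-cell* is a square of the regular partition of $X$ with side $r$. The mean of $g$ over a cell $b$ is denoted by $g_b$.

The parameters are powers of two $2\le r_1<\dots<r_J=R$ and $m$, and a clipping level $T$. The cells of side $H=mR$ are called *blocks*. They are indexed by the sites $y$ of a periodic grid $X'$ of side $N'=N/H$. Let $\gamma(y)$ be the mean of $g$ over the block $y$.

### A. Local Estimates

For adjacent cells $b,b'$ of equal size, define

$$s(b,b')=\operatorname*{avg}_{u\in b',\,v\in b}e^{V(u-v)/2}\operatorname{Im}\bigl(Y(u)\overline{Y(v)}\bigr). \tag{3}$$

For adjacent $R$-cells $b$ and $b'=b+Re$, where $e$ is a unit lattice vector, we add these statistics along chains of $r$-cells $c$ and average over the scales:

$$s_r(b,b')=\frac{r^2}{R^2}\sum_{c\subset b}\ \sum_{l=0}^{R/r-1}s\bigl(c+lre,\;c+(l+1)re\bigr),\qquad \bar s=\frac1J\sum_{l=1}^Js_{r_l}. \tag{4}$$

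The statistic $\bar s(b,b')$ estimates the real difference $g_{b'}-g_b$. Extend it to $R$-cells in the same or adjacent blocks by summing along a path, first horizontally and then vertically.

For an $R$-cell $b$ in the block $y$, put

$$d_b=\operatorname*{avg}_{b'\subset y}\bar s(b',b),\qquad M_b=\operatorname*{avg}_{x\in b}e^{\operatorname{Var}(g(x)-g_b)/2}\,Y(x).$$

The local estimates are

$$\theta(y)=\arg\operatorname*{avg}_{b\subset y}M_be^{-id_b},\qquad d(y)=\Bigl(\operatorname*{avg}_{b\subset y}\bar s(b,b+He_l)\Bigr)_{l=1,2}. \tag{5}$$

Each component of $d$ is clipped to $[-T,T]$. Here $\theta$ estimates $\gamma$ modulo $2\pi$, and $d$ estimates its gradient on $X'$.

### B. Unwrapping and Integration

Draw independent weights $w_l^\pm(y)$, uniform on $[1,2]$, whose only purpose is to break ties. For a vector field $a$ on $X'$, put

$$\Psi(a)=\sum_{y,l}\bigl[w_l^+(y)\max(a_l(y),0)+w_l^-(y)\max(-a_l(y),0)\bigr].$$

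1. Round $(d-\nabla\theta)/2\pi$ componentwise, by $t\mapsto\lfloor t+1/2\rfloor$, to an integer field $a^0$.
2. Find an integer function $\kappa$ minimizing $\Psi(a^0-\nabla\kappa)$.
3. Extend $\theta+2\pi\kappa$ to $X$ as a constant on each block, subtract its mean, and call the result $\hat g_j$.
4. Do this for $j=1,2$, and output $\hat\varphi=(-\Delta)^{-1}\sum_j\partial_j^*\hat g_j$.

Step 2 is the dual of a minimum cost flow problem, so the algorithm runs in polynomial time.

## IV. Estimate Accuracy

Write $\operatorname{mmse}(F|O)=E\operatorname{Var}(F|O)$. With $f_k(x)=\cos(k\cdot x)$, define the *error spectrum*

$$S(k)=\operatorname{mmse}(\langle\varphi,f_k\rangle\,|\,z)/\|f_k\|^2 .$$

The error of the conditional mean is stationary. Therefore,

$$\mathcal R_N=N^{-2}\sum_{k\ne0}S(k),\qquad \mathcal R_N^0=N^{-2}\sum_{k\ne0}L^2\lambda(k)^{-2}. \tag{6}$$

*Proposition 1 (Frequency Lock):* Let $L^2<8\pi$. The parameters in Section III can be chosen, depending only on $L$ and $\rho$, so that for all large $N$ and all $f$

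$$E\langle\hat g_j-\partial_j\varphi,f\rangle^2\le C(L,\rho)\|f\|^2. \tag{7}$$

Consequently, the error spectrum of $\hat\varphi$, and hence $S(k)$, is at most $C(L,\rho)/\lambda(k)$.

*Proposition 2 (Phase Lock):* If $\rho\ge C_0L$, then $\sup_N\mathcal R_N<\infty$.

*Proposition 3 (Lower Bounds):*

(A) If $L^2>8\pi$ and $\nu\le\nu_0(L,\varepsilon)$, then $S(k)\ge(1-\varepsilon)L^2\lambda(k)^{-2}$ for all $k\ne0$.

(B) There are absolute constants $c,C>0$ such that, if $L^2<8\pi$, $\nu\le cL$, and $N\ge C/L$, then $S(k)\ge c/\lambda(k)$ whenever $0<\lambda(k)\le cL^2$.

The theorem follows by summation in (6), since $\lambda(k)\asymp|k|^2$.

*Discussion of Propositions 1–3.*

1) A plane fits the phase in a window of size $h\asymp1/L$. The signal-to-noise ratio of such a window is of order $\rho^2/L^2$, which explains the first transition. For Gaussian phase noise of variance $\sigma^2$ and $L^2<8\pi$, the error is bounded if $\sigma^2\le2\log(1/L)-C$. It is of order $\log N$ if $\sigma^2\ge2\log(1/L)+C$.

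2) The correlation of $e^{ig}$ decays as $|x|^{-\eta}$, where $\eta=L^2/4\pi$. For $\eta<2$, the sum of $Y$ over an $r$-cell has signal power $r^{4-\eta}$ and noise power of order $r^2$. Large windows then overcome any noise. Proposition 3(A) shows that nothing overcomes strong noise when $\eta>2$.

3) The frequency stays recoverable after the phase lock is lost. By (7), its error is no worse than white noise, and integration of white noise in the plane costs $\log N$.

## V. Concluding Remarks

1) The two quantities tracked in [1] have different thresholds. In the second regime, no choice of windows, scanning order, or global criterion keeps the phase error bounded. The optimal order is then achieved by unwrapping the frequency and integrating it.

2) The results concern the prior (2) with periodic boundaries. We do not analyze the *PhaseLa* recursion itself. The windows required by our proof of Proposition 1 are very large, and no practical performance is claimed.

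3) The theorem leaves open the constant-factor gap at the first transition, the value $L^2=8\pi$, and the case of weak noise with $L^2>8\pi$.

4) Several ideas are borrowed.
   - The statistic (3) and the averaging over separated scales adapt [9].
   - Comparing two posterior samples follows [8].
   - The cluster argument in Lemma 2 is modeled on the analysis of minimum weight decoding in [16].
   - Replacing a noisy channel by erasures is the information-percolation method [15].
   - Multiscale test functions which are constant on small clusters go back to [10], and their affine version appears in [11].

## Appendix

$B(x,r)$ denotes the box of radius $r$ around $x$. Distances between sites are measured in the maximum norm, and $|x|$ is Euclidean. A set is *connected* if it is connected by steps of distance one. The constants $C,c$ may change from line to line and are absolute unless stated otherwise.

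### A. Local Variables

Represent the noise and the weights as functions of independent standard Gaussian variables attached to pixels. For a box $Q$, let $\mathcal H_Q$ be the linear span of the Gaussian variables attached to $Q$ and of all $\langle\varphi,f\rangle$, where $f$ is supported in $Q$ and annihilates affine functions.

Let $\Pi_Q$ be the orthogonal projection of the full Gaussian space onto $\mathcal H_Q$. A variable is *local to $Q$* if it is measurable with respect to $\mathcal H_Q$. We use the Wiener chaos decomposition as in [18].

*Lemma 1:* Let $Q_i=B(x_i,r)$ with $4\le r\le N/8$. Suppose that each pixel lies in at most $M_0$ of the boxes $B(x_i,3r)$. If $F_i$ is local to $Q_i$, then, with $M=CM_0$,

$$\sum_i\Pi_{Q_i}\le MI,\qquad \operatorname{Var}\sum_iF_i\le M\sum_i\operatorname{Var}F_i,\qquad E\prod_i|F_i|\le\prod_i\bigl(E|F_i|^M\bigr)^{1/M}. \tag{8}$$

*Proof:* The first bound is obvious on the span of the pixel variables. Every linear functional of $\varphi$ has the form $G_u=\langle\Delta\varphi,\Delta u\rangle/L$. Its variance is $\|\nabla^2u\|^2$, and its covariance with $\langle\varphi,f\rangle$ is $L\langle u,f\rangle$ when $\sum f=0$.

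Let $\chi$ be a smooth cutoff at scale $r$, equal to one on $Q_i$ and zero outside $B(x_i,2r)$. For affine $p$, the variables $G_u$ and $G_{\chi(u-p)}$ have the same projection onto $\mathcal H_{Q_i}$. Two applications of the Poincaré inequality give a $p$ for which

$$\|\Pi_{Q_i}G_u\|^2\le\|\nabla^2(\chi(u-p))\|^2\le C\sum_{B(x_i,3r)}|\nabla^2u|^2.$$

Summing over $i$ proves the first bound.

On the chaos of order $n\ge1$, conditioning on $\mathcal H_{Q_i}$ acts as $\Pi_{Q_i}^{\otimes n}\le\Pi_{Q_i}\otimes I$. Hence $\sum_i\operatorname{Var}E[F|\mathcal H_{Q_i}]\le M\operatorname{Var}F$. Take $F=\sum F_i$ and apply the Cauchy–Schwarz inequality to $\operatorname{Var}F=\sum_i\operatorname{Cov}(F_i,E[F|\mathcal H_{Q_i}])$. This gives the second bound.

The geometric Brascamp–Lieb inequality [17], in Gaussian form, states that $E\prod h_i^{c_i}\le\prod(Eh_i)^{c_i}$ if $c_i>0$, $\sum c_i\Pi_i=I$, and $h_i\ge0$ depends only on the range of $\Pi_i$. Take $c_i=1/M$, and complete the sum to $I$ by weighted rank-one projections carrying the constant function one. This gives the third bound. ∎

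### B. Sparse Integer Errors

Let $X'$ be a coarse periodic grid of large side $N'=N/H$. For an integer vector field $a$ on $X'$, let $|a|_K$ be the sum of the absolute values of its components over $K$. Call a random field $a$ *sparse* if

$$E\exp(t_0|a|_K)\le2^{|K|}\quad\text{for all }K\subset X', \tag{9}$$

where $t_0$ is a large absolute constant fixed in the next proof.

*Lemma 2:*

(i) If $\mu$ is an integer function and $\nabla^2\mu$ is sparse, there is a random constant $\mu_*$ with $E(\mu(y)-\mu_*)^2\le C$ for all $y$.

(ii) Let $a$ be a sparse, stationary, $\mathbb Z^2$-valued field independent of the weights. Suppose that $a(y)$ is local to a box of radius $4H$ around the block $y$. If the integer function $\mu$ minimizes $\Psi(a-\nabla\mu)$, then $E\langle\mu,f\rangle^2\le C\|f\|^2$ whenever $\sum f=0$.

*Proof:* In case (i), put $a=\nabla^2\mu$. Call a connected set $K$ *heavy* if $|a|_K\ge|K|/8$, and *small* if it lies in a box of radius $N'/8$. Let $Z_r(y)$ be the sum of $|K|\,|a|_K$ over all heavy $K$ with $|K|\ge r$ and $\operatorname{dist}(y,K)\le|K|$.

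There are at most $C^n$ connected sets of size $n$ within distance $n$ of $y$. For each of them, (9) gives

$$E\bigl[|a|_K^2\mathbf 1\{K\text{ heavy}\}\bigr]\le2^ne^{-(t_0-2)n/8}.$$

For large $t_0$, it follows that

$$\|Z_r(y)\|_{L^2}\le Ce^{-r},\qquad P(\Omega^c)\le Ce^{-cN'}, \tag{10}$$

where $\Omega$ is the event that all heavy sets are small.

We next split an integer function $\mu$ into pieces. Let $s\in\{1,2\}$, and let $K$ be a small component of the support of $\nabla^s\mu$. Then $\mathbf 1_K\nabla^s\mu=\nabla^s\mu_K$, where $\mu_K$ is an integer function supported in the bounding rectangle of $K$, and

$$|\mu_K|\le|K|^{s-1}|\nabla^s\mu|_K. \tag{11}$$

Indeed, each zero-curl relation involves only mutually adjacent sites, so it survives multiplication by $\mathbf 1_K$. A curl-free field supported in a rectangle can be integrated along rows or along columns with the same result, and this result is supported in the rectangle. For $s=2$, integrate twice, using the symmetry of $\nabla^2\mu$.

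(i) Every component of the support of $a$ is heavy. On $\Omega$, the function $\mu-\sum_K\mu_K$ has zero second differences on a torus, so it is a constant $\mu_*$. By (11), $|\mu(y)-\mu_*|\le Z_1(y)$. Outside $\Omega$, take $\mu_*=\mu(0)$ and use $|\mu-\mu_*|\le CN'|a|_{X'}$. The fourth moment of this bound is polynomial in $N'$, so (10) finishes the proof.

(ii) Almost surely, different integer fields have different costs. Thus minimizers are unique up to constants. For $r\le N'/16$, let $\mu^{y,r}$ be the minimizer among the integer functions which, together with their gradients, are supported in $B(y,r)$.

Removing a piece from any of these minimizers cannot lower its cost. This gives $|a-\nabla\mu|_K\le2|a|_K$, and hence

$$|K|\le|\nabla\mu|_K\le3|a|_K. \tag{12}$$

For the global minimizer, the components which are not small can be removed all together. Thus (12) holds for their union, and one of them is heavy if any exist. On $\Omega$ there are none, and we normalize $\mu=\sum_K\mu_K$. Outside $\Omega$, we normalize $\mu(0)=0$, so that $|\mu|\le3|a|_{X'}$.

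Let $\mu'$ be either $\mu^{y,2r}$ or, on $\Omega$, the global minimizer. By (12), each component $K$ of the union of the supports of $\nabla\mu^{y,r}$ and $\nabla\mu'$ is heavy. If $K\subset B(y,r)$, the two minimizers can exchange their pieces on $K$, so these pieces coincide by uniqueness. Any other $K$ whose bounding rectangle contains $y$ has $|K|\ge r$. Therefore,

$$|\mu^{y,r}(y)-\mu'(y)|\le6Z_r(y),\qquad |\mu^{y,1}(y)|\le3Z_1(y).$$

Now telescope over $r=1,2,4,\dots,r_*$, where $r_*$ is a small fixed fraction of $N'$. The field $y\mapsto\mu^{y,2r}(y)-\mu^{y,r}(y)$ is stationary and local with radius $CrH$. By (8) and (10), its inner product with $f$ has zero mean and $L^2$ norm at most $Cre^{-r}\|f\|$. The first term $\mu^{y,1}(y)$ is bounded in the same way. The remainder $\mu(y)-\mu^{y,r_*}(y)$ has $L^2$ norm at most $Ce^{-cN'}$, and $\|f\|_1\le N'\|f\|$. Adding these bounds proves (ii). ∎

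### C. Proof of Proposition 1

Constants in this subsection may depend on $L$ and $\rho$. All windows are chosen independently of $N$, and then $N$ is taken large.

*1) Frequency correlations.* For fixed $x$, the value $V(x)$ converges as $N\to\infty$ to

$$\frac{2L^2}{(2\pi)^2}\int_{[-\pi,\pi]^2}(1-\cos k\cdot x)\Bigl(\frac{k_j^2}{|k|^4}+O(1)\Bigr)dk .$$

The regions $|k|<1/|x|$ and $|k|>1$ contribute $O(1)$. So does the cosine term in the remaining annulus, because its angular integral is a combination of Bessel functions of size $O((|k||x|)^{-1/2})$. Hence, on every fixed window and for large $N$,

$$V(x)=2\eta\log(1+|x|)+O(1),\qquad \eta=L^2/4\pi<2, \tag{13}$$

where $O(1)$ does not depend on the window.

For a centered Gaussian variable $G$, write $\mathcal E(G)=e^{iG+\operatorname{Var}G/2}$. Its chaos expansion starts with $1+iG$, and $E\,\mathcal E(G)\overline{\mathcal E(G')}=e^{\operatorname{Cov}(G,G')}$.

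Let $b,b'$ be adjacent $r$-cells, with $u,u'\in b'$ and $v,v'\in b$. Put $G=g(u)-g(v)$ and $G'=g(u')-g(v')$. Then

$$2\operatorname{Cov}(G,G')=V(u-v')+V(u'-v)-V(u-u')-V(v-v').$$

By (13),

$$e^{\operatorname{Cov}(G,G')}\le C\,\Gamma_r(u-u')\,\Gamma_r(v-v'),\qquad \Gamma_r(x)=\Bigl(\frac r{1+|x|}\Bigr)^\eta. \tag{14}$$

Since $\eta<2$, there is $q>1$ such that the cell averages of $\Gamma_r^q$ are bounded uniformly in $r$.

*2) Frequency differences.* Let $s^\circ$ be (3) with $Y$ replaced by $e^{ig}$. Then

$$s^\circ(b,b')=g_{b'}-g_b+\varrho(b,b').$$

The residual $\varrho$ is local and orthogonal to the chaoses of orders zero and one. By (14), $E\varrho^2\le C$.

We have $Y=e^{ig}n$, where $n=\rho^{-2}e^{i\partial_j\xi}$ is bounded, has mean one, and is independent of $\varphi$. Its values at points with mutual distances above one are independent. Thus $E(s-s^\circ)^2$ is at most a constant times the average of (14) multiplied by the indicator that two of the four points are within distance one. By Hölder's inequality, this tends to zero as $r\to\infty$. Also, $s-s^\circ$ is local and is centered by symmetry.

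The statistic $s_r$ in (4) is a weighted sum over at most $2(R/r)^2$ pairs of cells. The weights are at most $r/R$, and their total is $R/r$. By (8), its error is the sum of a residual part $\varrho_r$ with $E\varrho_r^2\le C$ and a noise part whose $L^2$ norm tends to zero as $r\to\infty$, uniformly in $R$.

We claim that, for $r<r'\le R$,

$$|E\varrho_r\varrho_{r'}|\le C(r)\,(\log r')/r'. \tag{15}$$

Let $\varrho$ be a single residual at scale $r$, local to a box $Q$. Let $G=g(u)-g(v)$ be a difference occurring at scale $r'$, and put $\tau_Q=\operatorname{Var}\Pi_QG$. Since $E[\mathcal E(G)|\mathcal H_Q]=\mathcal E(\Pi_QG)$,

$$|E\varrho\,\mathcal E(G)|\le C(e^{\tau_Q}-1-\tau_Q)^{1/2}\le C\tau_Qe^{\tau_Q/2}.$$

If $\langle\varphi,f\rangle\in\mathcal H_Q$ has variance one, then $\|f\|\le8/L$, and the Fourier transform of $f$ is at most $C(r)|k|^2$. Its covariance with $G$ is therefore at most $C(r)N^{-2}\sum_{k\neq0}|k|^{-1}\le C(r)$. Hence $\tau_Q\le C(r)$.

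By (8) and (13), $\sum_Q\tau_Q\le C\log r'$. So the covariances of one residual at scale $r'$ with all residuals at scale $r$ have absolute sum at most $C(r)\log r'$. Multiplication by the weight factor $(r/R)(R/r')$ gives (15).

Given $\varepsilon>0$, choose $J$ large, then $r_1$ large, and then each scale much larger than the preceding one. The error of $\bar s$ for adjacent $R$-cells then has $L^2$ norm at most $\varepsilon$. Consequently, $d_b-(g_b-\gamma(y))$ and the unclipped $d-\nabla\gamma$ have $L^2$ norms at most $Cm\varepsilon$.

*3) Frequency modulo $2\pi$.* For $x,x'$ in an $R$-cell $b$, (13) gives

$$e^{\operatorname{Cov}(g(x)-g_b,\;g(x')-g_b)}\le C\,\Gamma_R(x-x').$$

Thus the local variables $M_be^{-ig_b}$ have mean one and bounded variance. By (8),

$$E\Bigl|e^{-i\gamma(y)}\operatorname*{avg}_{b\subset y}M_be^{-id_b}-1\Bigr|\le C/m+Cm\varepsilon. \tag{16}$$

The average is nonzero almost surely. Indeed, for fixed noise it is analytic in $\varphi$, and it is positive when $z$ is constant. Hence $\zeta(y)=W(\theta(y)-\gamma(y))$ is well defined and local.

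*4) Unwrapping.* Write $\theta=\gamma+\zeta+2\pi\kappa_0$ with integer $\kappa_0$. Then $a^0=a-\nabla\kappa_0$, where $a$ is the rounding of $(d-\nabla\gamma-\nabla\zeta)/2\pi$. The field $a$ is stationary and local with radius $4H$.

By (13), $\nabla\gamma$ is Gaussian with variance bounded independently of the parameters. A component of $a$ vanishes if the corresponding component of $\nabla\gamma$ is at most $T$ in modulus and the error of $d$ and the two values of $\zeta$ are below one in modulus. Together with (16), this gives

$$P(a(y)\ne0)\le Ce^{-T^2/C}+C/m+Cm\varepsilon .$$

Also, $|a|_{\{y\}}\le C(1+T+|\nabla\gamma(y)|)$. Therefore,

$$Ee^{t|a|_{\{y\}}}\le1+P(a(y)\ne0)^{1/2}e^{Ct(1+T+t)}.$$

Take $t=Mt_0$, with the absolute constant $M$ which Lemma 1 gives for these boxes. Choose $T$ large, then $m$ large, and then $\varepsilon$ small, so that the right side is at most two. The third bound in (8) shows that $a$ is sparse.

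The function $\mu=\kappa+\kappa_0$ minimizes $\Psi(a-\nabla\mu)$. For a pixel $x$ in the block $y$,

$$\theta(y)+2\pi\kappa(y)-g(x)=2\pi\mu(y)+\zeta(y)+(\gamma(y)-g(x)).$$

Both $\hat g_j$ and $g$ have zero spatial mean, so it suffices to prove (7) for $\sum f=0$. The block sums of $f$ then add to zero and have norm at most $H\|f\|$. Lemma 2(ii) bounds the first term. Lemma 1 bounds the second, which is stationary, and the third, which is centered. This proves (7).

Finally, for $\sum f=0$,

$$\langle\hat\varphi-\varphi,f\rangle=\sum_j\langle\hat g_j-\partial_j\varphi,\;\partial_j(-\Delta)^{-1}f\rangle .$$

Taking $f=f_k$ gives the bound $C/\lambda(k)$. ∎

### D. Proof of Proposition 2

Draw $\Phi'$ from the conditional law of $\Phi$ given $z$, conditionally independently of $\Phi$. Then $(\Phi',z)$ has the same law as $(\Phi,z)$, and $2\mathcal R_N=N^{-2}E\|\varphi-\varphi'\|^2$. Primes denote quantities built from $\Phi'$. We may assume that $N$ is large.

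Choose a power of two $h$ with $C_1\le\rho h<2C_1$. By taking first $C_1$ and then $C_0$ large, we make $\rho h$ as large and $Lh$ as small as needed. Use the disjoint windows $Q_y=B(x_y,h)$, with centers on a grid $X'$ of spacing $4h$. Let

$$P_y(x)=\gamma(y)+\omega(y)\cdot(x-x_y)$$

be the least squares plane of $\Phi$ on $Q_y$. With $\delta=1/100$, put

$$u_y=\delta^{-1}\Bigl[\operatorname*{avg}_{Q_y}|\Phi-P_y|+h\sum_{\operatorname{dist}(y,\tilde y)=1}|\omega(y)-\omega(\tilde y)|+|\nabla^2\gamma(y)|\Bigr].$$

Suppose that $f$ is supported in a box of radius $Ch$, annihilates affine functions, and has $\|f\|_1\le C$. Its Fourier transform is then at most $C\min(1,h^2|k|^2)$, so

$$\operatorname{Var}\langle\varphi,f\rangle\le CL^2h^2. \tag{17}$$

This applies to every linear functional appearing in $u_y$. Thus $u_y$ is local, and $Ee^{tu_y}\to1$ as $Lh\to0$ for each fixed $t$.

*1) Labels.* Round the coefficients of $P_y$, modulo $2\pi$, to a product of three cyclic groups. Use a mesh in $[\delta/2,\delta]$ for the phase and in $[\delta/2h,\delta/h]$ for the frequencies. The resulting *label* $c_y$ defines a plane $p_{c_y}$ which is within $2\delta$ of $P_y$ on $Q_y$, modulo $2\pi$.

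Consider the LPA criterion of [1] in the form

$$\mathcal L_y(c)=\rho^{-1}\operatorname*{avg}_{Q_y}\cos(z-p_c).$$

Call $(y,c)$ *deviant for $\Phi$* if $\mathcal L_y(c)$ differs by more than $\delta$ from its conditional mean $\operatorname{avg}_{Q_y}\cos(\Phi-p_c)$. Given $\Phi$, these events are independent for different windows. By Hoeffding's inequality, each has probability at most $\pi_0=2e^{-\delta^2\rho^2h^2}$.

*2) Mismatches.* Let $\mathcal M$ be the set of $y$ with $\operatorname{avg}_{Q_y}\cos(P_y-P_y')<1-10\delta$. This average equals $\cos(\gamma-\gamma')$ times two normalized Dirichlet kernels, each with values in $[-1/2,1]$. Therefore,

$$y\notin\mathcal M\ \Longrightarrow\ |W(\gamma(y)-\gamma'(y))|\le\tfrac12,\quad |W(\omega(y)-\omega'(y))|\le C/h. \tag{18}$$

Suppose that $y\in\mathcal M$, that $u_y,u_y'\le1$, and that $(y,c_y')$ is not deviant for $\Phi'$. Then $\mathcal L_y(c_y')\ge1-4\delta$, while $\operatorname{avg}\cos(\Phi-p_{c_y'})\le1-7\delta$. So $(y,c_y')$ is deviant for $\Phi$.

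Fix a set $K$ of $n$ sites. If $K$ is a union of components of $\mathcal M$, one of three events occurs.

- We have $\sum_K(u_y+u_y')\ge n/4$. By (8), this has probability at most $2(2e^{-t/8})^n$, for any fixed $t$ and small enough $Lh$.
- At least $n/4$ of the pairs $(y,c_y')$, $y\in K$, are deviant for $\Phi'$. This has probability at most $2^n\pi_0^{n/4}$.
- We have $\sum_K(u_y+u_y')<n/4$, and at least $n/2$ of these pairs are deviant for $\Phi$.

In the third case, the vector $(c_y')_{y\in K}$ belongs to a list of at most $C^n$ vectors determined by $\Phi$ and $K$. To see this, fix a spanning tree in each component of $K$, rooted next to a site outside $K$. That outside site is not in $\mathcal M$.

Consider the difference of the frequency labels of $\Phi'$ and $\Phi$. By (18), it is at most $C(1+u_y+u_y')$ mesh steps at a root $y$. Its increment from a parent to a child $y$ obeys the same bound. These data form a vector in $\mathbb Z^{2n}$ with $\ell^1$ norm at most $Cn$, and there are at most $C^n$ such vectors. Each phase label has at most $C$ values. If $K=X'$, the root is unconstrained, which costs a further factor $Ch^2\le2^n$.

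Thus the third event has probability at most $C^n\pi_0^{n/2}$. In total, $K$ is a union of components of $\mathcal M$ with probability at most $p^n$, where $p$ is as small as we wish.

For a given set $K_0$, at most $2^{8n}$ sets of size $n$ contain $K_0$ and have every component meeting $K_0$. This follows by exploring neighbors starting from $K_0$. Hence

$$P(K_0\subset\mathcal M)\le(Cp)^{|K_0|}.$$

Expanding a product then gives $Ee^{t|\mathcal M\cap K|}\le(1+Cpe^t)^{|K|}$ for every $K$.

*3) Conclusion.* Write $\gamma-\gamma'=2\pi\mu+W(\gamma-\gamma')$. By (18) and integrality,

$$|\nabla^2\mu|_{\{y\}}\le C(u_y+u_y')+C\,|\mathcal M\cap B(y,2)|.$$

By Hölder's inequality and (8), $\nabla^2\mu$ is sparse when $p$ and $Lh$ are small. Lemma 2(i) shows that $\gamma-\gamma'$ is within bounded mean square of a random constant.

By (17), $\Phi$ differs from the bilinear interpolation of $\gamma$ by a variable of bounded variance, and likewise for $\Phi'$. Subtracting the spatial mean minimizes the norm over additive constants. Thus $N^{-2}E\|\varphi-\varphi'\|^2\le C$. ∎

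### E. Proof of Proposition 3

We replace the data repeatedly by random observations whose expected error is no larger. At the end only linear observations remain.

*1) From noise to erasures.*

*Lemma 3:* Let $\alpha\in(\mathbb R/2\pi\mathbb Z)^d$ with $d\le3$, let $G\in L^2$, and let $t$ be independent of $(\alpha,G,O)$. Assume one of the following.

(i) $t=\xi$, $F=G$, $\nu\le1/2$, and $2\nu^2\le q\le 1$.

(ii) $t\sim\mathcal N(0,\Sigma)$ with $\Sigma\ge vI$ and $v\ge C$, $F=G+w\cdot t$ for a fixed vector $w$, and $Cve^{-v}\le q\le1$.

Then

$$\operatorname{mmse}(F|O,W(\alpha+t))\ge(1-q)\operatorname{mmse}(F|O)+q\operatorname{mmse}(F|O,\alpha,t). \tag{19}$$

*Proof:* Condition on $O$, replace $G$ by $E[G|\alpha]$, and center it. With $\vartheta=W(\alpha+t)$, it suffices to show that $\operatorname{Var}E[F|\vartheta]\le q\operatorname{Var}F$.

The density $p$ of $\vartheta$ relative to the uniform law is at least $1/2$. Hence $\operatorname{Var}E[F|\vartheta]\le2\int(p\,E[F|\vartheta])^2$, where the integral is over the uniform law.

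In case (i), $|p\,E[F|\vartheta]|\le\nu(\operatorname{Var}F)^{1/2}$, which suffices. In case (ii), the Fourier coefficient of $p\,E[F|\vartheta]$ at $l\in\mathbb Z^d$ is

$$e^{-l^T\Sigma l/2}\,E\bigl[(G-iw^T\Sigma l)e^{-il\cdot\alpha}\bigr].$$

It vanishes for $l=0$. Otherwise its squared modulus is at most $(1+l^T\Sigma l)e^{-l^T\Sigma l}\operatorname{Var}F$. Parseval's identity completes the proof. ∎

Fix $F=\langle\varphi,f_k\rangle$. Apply case (i) to one pixel at a time. We may then replace $z$ by the exact values of $W(\Phi)$ on an independent random set, which contains each pixel independently with probability $2\nu^2$.

*2) Live and dead boxes.* We treat both parts of the proposition together.

- In case (A), $\mathcal P$ is the space of affine functions, $R_0=1$, and $Du=|\nabla^2u|$.
- In case (B), $\mathcal P$ is the space of constants, $R_0$ is a power of two in $[C_2/L,2C_2/L)$ for a large absolute constant $C_2$, and $Du=|\nabla u|+R_0|\nabla^2u|$.

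A *dead* box reveals $\Phi$ on that box modulo $\mathcal P$. A *live* box reveals it modulo those elements of $\mathcal P$ whose coefficients lie in $2\pi\mathbb Z$. A live box determines $W(\Phi)$ at its pixels, and enlarging it adds information.

Let $Q$ be a live box with center $c$. Let $p_i$ be the basis of $\mathcal P$ consisting of monomials in $x-c$. Suppose that functions $\psi_i$ satisfy the following conditions.

- They equal $p_i$ on $Q$ and vanish on all other live boxes.
- They agree with elements of $\mathcal P$ on every dead box.
- Their supports, enlarged by two pixels, lie in a box $Q'$.
- For all unit vectors $\mathbf a$, we have $\|\Delta\sum_i\mathbf a_i\psi_i\|^2\le L^2/v$.

We claim that the expected error does not increase if $Q$ is made dead with probability $1-q$ and is replaced by the live box $Q'$ with probability $q$. Here $v$ and $q$ are as in Lemma 3(ii).

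Write $\Phi=\Phi^\perp+\sum t_i\psi_i$, by orthogonal projection in the inner product $\langle\Delta\cdot,\Delta\cdot\rangle$. The vector $t$ is Gaussian with covariance at least $vI$. Because $U$ is uniform, $t$ is independent of $\Phi^\perp$ taken modulo global multiples of $2\pi$.

Let $O$ be the data with $Q$ made dead. It is a function of $\Phi^\perp$. The remaining information in the live box $Q$ is $W(\alpha+t)$, where $\alpha$ lists the discrete Taylor coefficients of $\Phi^\perp$ at $c$ in the basis $p_i$, modulo $2\pi$. The vector $t$ is determined by second differences of $\Phi$ inside $Q'$. So the data with $Q'$ live determine $(O,\alpha,t)$, and (19) proves the claim.

*3) The multiscale process.* Let $\ell$ be a large power of two. Put

$$\ell_n=2^n\ell,\qquad R_{n+1}=\ell_nR_n,\qquad q_n=\ell_n^{-2-\beta},$$

with $\beta>0$ chosen in Step 5. At level $n$, the live boxes are $B(x,R_n)$ for $x$ in a random subset $\mathcal A_n$ of the grid of spacing $R_n$. We obtain $\mathcal A_0$ by moving each revealed pixel to a nearest grid site, with a fixed rule for ties.

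A *cluster* is a nonempty subset of $\mathcal A_n$ of diameter at most $2R_n$ whose distance from the rest of $\mathcal A_n$ exceeds $R_{n+1}/8$. We pass to level $n+1$ as follows.

1. In each cluster, choose a site $c$ by a fixed rule. Replace the boxes of the cluster by the live box $B(c,3R_n)$.
2. Treat the clusters one at a time, using an independent coin attached to $(n,c)$. With probability $1-q_n$ the box becomes dead. Otherwise it becomes the live box $B(c,R_{n+1}/16)$.
3. Move every site which is not in a killed cluster to a nearest site of the next grid. This defines $\mathcal A_{n+1}$, whose boxes contain all remaining live boxes.

Dead boxes are kept forever. The process stops at the last level $n_*$ with $R_{n_*}\le N/8$. Operations 1 and 3 only add information. To justify operation 2, we must construct the functions $\psi_i$.

*4) Flattening on dead boxes.* Define the seminorms

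$$\|u\|_{(j)}^2=\sum_{R_j\text{-cells }b}R_j^2\max_b(Du)^2 .$$

They increase with $j$, and $\|Du\|\le\|u\|_{(0)}$.

*Lemma 4:* For each $n\le n_*$ there is a linear map $u\mapsto\tilde u$ with the following properties. The function $\tilde u$ agrees with an element of $\mathcal P$ on every dead box of level below $n$. If $u$ agrees with an element of $\mathcal P$ on $B(x,R_n)$, then $\tilde u(x)=u(x)$. Finally,

$$\|\tilde u-u\|_{(0)}\le(C/\ell)\|u\|_{(n)}. \tag{20}$$

*Proof:* For each dead box $B(c,3R_j)$, let $p_c\in\mathcal P$ be the discrete Taylor polynomial of $u$ at $c$. Let $\chi_c$ be a smooth cutoff at scale $R_j$, equal to one on $B(c,4R_j)$ and zero outside $B(c,5R_j)$. Set

$$\mathcal T_ju=u-\sum_{c\text{ of level }j}\chi_c\,(u-p_c),\qquad \tilde u=\mathcal T_0\mathcal T_1\cdots\mathcal T_{n-1}u .$$

The centers of level $j$ are more than $R_{j+1}/8$ apart, so $\mathcal T_ju=p_c$ on $B(c,4R_j)$. Also, $\mathcal T_ju(x)=u(x)$ whenever $u$ agrees with an element of $\mathcal P$ on $B(x,6R_j)$. Since $6\sum_{i<j}R_i\le R_j$, the first two properties follow.

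By the Taylor and product formulas, $D(\chi_c(u-p_c))$ is supported in $B(c,7R_j)$ and is at most $C\max_{B(c,10R_j)}Du$. Each $R_{j+1}$-cell meets at most $C$ of these boxes. Hence

$$\|\mathcal T_ju-u\|_{(j)}\le(C/\ell_j)\|u\|_{(j+1)}.$$

Iterating and using $\sum_j1/\ell_j=2/\ell$ gives (20). ∎

*5) Construction of the functions $\psi_i$.* Let $\Theta$ be smooth, equal to one on a neighborhood of $(-\infty,0]$ and zero on a neighborhood of $[1,\infty)$. The integral $I_\Theta=\int\Theta'^2$ can be made arbitrarily close to one. For a cluster site $c$ at level $n$, put $\Lambda=\log\ell_n$ and

$$\psi_p(x)=p(x)\,\Theta\Bigl(\Lambda^{-1}\log\frac{|x-c|}{R_n}\Bigr),\qquad p\in\mathcal P.$$

For large $\ell$, this function equals $p$ on $B(c,4R_n)$ and vanishes outside $B(c,R_{n+1}/32)$. By Lemma 4 and the separation of clusters, the functions $\psi_i=\tilde\psi_{p_i}$ satisfy the first three conditions of Step 2, with $Q'=B(c,R_{n+1}/16)$.

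Let $p$ have a unit coefficient vector. Then $D\psi_p\le C_\Theta/(\Lambda|x-c|)$, and $D\psi_p$ is supported in the annulus $2R_n\le|x-c|\le R_{n+1}$. Thus

$$\|\psi_p\|_{(n)}^2\le C_\Theta/\Lambda. \tag{21}$$

In case (B), fix any such $\Theta$. By (20) and (21), $\|\Delta\tilde\psi_p\|^2\le C/(R_0^2\Lambda)$. For large $C_2$ we may therefore take $v=4\Lambda$, and we set $\beta=1$.

In case (A) the exact constant is needed. Take $c=0$ and $p=a_0+\mathbf a\cdot x$. Direct differentiation gives

$$\Delta\psi_p(x)=\frac{\mathbf a\cdot x}{|x|^2}\Bigl(\frac{2\Theta'}\Lambda+\frac{\Theta''}{\Lambda^2}\Bigr)+O_\Theta\Bigl(\frac1{\Lambda|x|^2}\Bigr).$$

The remainder includes the constant term $a_0$ and the discretization error. Summing squares in polar coordinates, and then using (20) and (21), we obtain

$$\|\Delta\tilde\psi_p\|^2\le\frac{4\pi I_\Theta+o(1)}\Lambda \tag{22}$$

as $\ell\to\infty$, uniformly in $n$. Since $L^2>8\pi$, we can choose $\Theta$ and $\beta>0$ so that $v=(2+2\beta)\Lambda$ is admissible.

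In both cases $Cve^{-v}\le q_n$ for large $\ell$. This justifies operation 2.

*6) Extinction of the live boxes.* Let $\pi_n=\max_xP(x\in\mathcal A_n)$. The event $x\in\mathcal A_n$ depends only on coins, including the initial erasures, located within distance $R_n$ of $x$. This follows by induction from $R_{n+1}/2+R_{n+1}/8+3R_n\le R_{n+1}$. Two sites more than $2R_n$ apart are therefore independent.

Suppose that $x\in\mathcal A_n$ lies in no cluster. Then $\mathcal A_n\cap B(x,R_{n+1}/4)$ contains two sites more than $2R_n$ apart, since otherwise this set would itself be a cluster. A union bound gives

$$\pi_{n+1}\le C\ell_n^2q_n\pi_n+C\ell_n^4\pi_n^2 .$$

If $\pi_n\le\ell_n^{-5}$ and $\ell$ is large, then

$$\pi_{n+1}\le C(\ell_n^{-\beta}+\ell_n^{-1})\pi_n\le\pi_n/32\le\ell_{n+1}^{-5}.$$

The induction starts because $\pi_0\le CR_0^2\nu^2\le\ell^{-5}$. In case (A), this holds for small $\nu_0$. In case (B), $\ell$ is absolute, so it holds for $\nu\le cL$.

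The last grid has at most $64\ell_{n_*}^2$ sites. Thus no live box remains with probability at least $1-64\ell^{-3}$.

*7) The remaining linear problem.* Suppose that only dead boxes remain. Write $f=f_k$ and $\lambda=\lambda(k)$, and let $u=\tilde f$ be given by Lemma 4 at level $n_*$. The data do not depend on the Gaussian coordinate of $\varphi$ in the direction $u$. Hence

$$\operatorname{mmse}(F|\text{data})\ge L^2\langle u,f\rangle^2/\|\Delta u\|^2. \tag{23}$$

Note also that $\|f\|^2\ge N^2/2$.

In case (A), $Df\le\lambda$, so (20) gives $\|\Delta(u-f)\|\le(C/\ell)\|\Delta f\|$. Since $\langle u,f\rangle=\lambda^{-2}\langle\Delta u,\Delta f\rangle$, the right side of (23) is at least $(1-C/\ell)L^2\lambda^{-2}\|f\|^2$. Averaging over the coins and taking $\ell$ large proves (A).

In case (B), let $\lambda\le R_0^{-2}$. Then $Df\le2\sqrt\lambda$, and (20) gives

$$\langle u,f\rangle=\lambda^{-1}\langle\nabla u,\nabla f\rangle\ge\|f\|^2/2,\qquad \|\Delta u\|\le C\sqrt\lambda\,\|f\|/R_0 .$$

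Therefore $S(k)\ge cL^2R_0^2/\lambda\ge c/\lambda$, which proves (B). ∎
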